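# Bump repulsion gives an explicit long-delay law for recall error in a noise-free model of working memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Errors in working memory (WM) grow with the number of stored items, and the form of this growth is central to the debate between slot and resource theories. In the neural field model of Krishnan, Poll and Kilpatrick, each item is a bump of activity on a ring, and the error caused by repulsion between bumps was obtained by simulation. We ask for its probability law. We consider the noise-free field with a Heaviside firing rate, an exponential inhibitory tail and a stable bump. The $N$ items start at least $d_*+12\ln N$ apart, where $d_*$ depends only on the weight function and the bump. We prove that the bumps track a least squares packing of hard rods, with an error bound that holds for all time. The rod length grows like $\ln t$ until the rods fill the ring. For uniformly random items, the displacement of a rod is distributed exactly as a sum of a random number of independent uniform variables. Suppose the delay $T$ and the item count tend to infinity, the imposed minimal separation is $o(\ln T)$, and the load $N\ln T/\ell$ on a ring of length $\ell$ tends to $\nu<1$. Then the mean squared error is asymptotic to $\frac1{12}[(1-\nu)^{-2}-1]\ln^2T$. This law is linear at low load and diverges at a capacity of $\ell/\ln T$ items, although no bump is ever lost.

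**Keywords** bump attractor · working memory · capacity · interface methods · isotonic regression · linear probing

## 1 Introduction

Working memory (WM) becomes less precise as it holds more items. Slot theories attribute this to a fixed number of storage places (Zhang and Luck 2008), and resource theories attribute it to a quantity shared among all items (Bays and Husain 2008). The theories are compared through the distribution of recall errors and its dependence on set size. These distributions are well described by mixtures in which precision varies across items and trials (van den Berg et al. 2012). The mixing law in such descriptions is chosen by the modeler and fitted to data.

Bump attractor networks offer a mechanism from which the distribution might be derived. Each item is held by a localized bump of activity, and errors arise when bumps diffuse, merge or repel (Wei et al. 2012; Almeida et al. 2015). Krishnan et al. (2017) studied these effects in a neural field of the type introduced by Amari (1977). They found approximate formulas for the errors due to diffusion and merging, and computed the error due to repulsion numerically. Their mean squared error (MSE) grew about linearly with the number of items. Since their noisy ring could sustain 60–70 bumps, they concluded that it acts as a continuous resource. What is the law of the error that repulsion produces, and how far does the linear trend continue?

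Existing theory addresses other aspects of the problem. Stationary two-bump and periodic patterns have been analyzed (Laing and Troy 2003; Kolodina et al. 2017). Equations for the positions of distant pulses have been derived for neural fields (Bressloff 2005), and justified for reaction–diffusion systems with smooth nonlinearities (Ei 2002; Ei and Ishii 2021). On the line, a given group of exponentially repelling particles eventually spreads with gaps of order $\ln t$ (see Côte and Zaag 2013). Recall error depends on the long intermediate stage, when some bumps have begun to push one another and others have not. It therefore calls for estimates that are uniform in both time and the initial arrangement.

We obtain such estimates for the full noise-free neural field, provided the items start far enough apart. The bumps behave like hard rods of length $R(t)\sim\ln t$, packed as close as possible to the original items (Theorem 1). We then find the exact law of a rod's displacement for uniformly random items (Theorem 2). It is a mixture indexed by the size of the cluster of touching rods that contains the probed item. Take a long delay $T$, many items and a minimal separation of order $o(\ln T)$, on a ring of length $\ell$. The two results then give

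$$
\mathrm{MSE}\sim\frac{\ln^2T}{12}\left[\frac1{(1-\nu)^2}-1\right],\qquad \nu=\lim\frac{N\ln T}{\ell}\in(0,1).
$$

For $\nu>1$ the bumps instead end the delay within a bounded distance of an evenly spaced lattice (Theorem 3).

The clusters themselves are familiar objects. On the line, the same blocks appear in a sticky gravitating gas (Martin and Piasecki 1996; Giraud 2001; Vysotsky 2008). On the circle, their size law is that of parking and of hashing with linear probing (Knuth 1998; Chassaing and Louchard 2002; see also Marckert and Varin 2025). To our knowledge, the reduction of a neural field to this packing problem and the resulting law of recall errors are new.

## 2 Neural field model of multi-item working memory

### 2.1 Model definition

Activity $u(x,t)$ has spatial period $\ell$ and evolves by

$$
\partial_tu(x,t)=-u(x,t)+\int_{\mathbb R}w(x-y)\,H(u(y,t)-\theta)\,dy, \tag{2.1}
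$$

where $H$ is the Heaviside function and $\theta>0$. We make the following assumption on the weights.

**(W)** The function $w$ is even and Lipschitz. For large $x$ it is negative and $C^1$, with $w'(x)/w(x)\to-1$ as $x\to\infty$.

The value $-1$ only fixes the unit of length. The main example is the weight function of Krishnan et al. (2017), with synaptic strength $\mathcal A$:

$$
w(x)=\mathcal A(1-|x|)e^{-|x|}. \tag{2.2}
$$

They evaluate $w$ at the distance on the ring, whereas Eq. (2.1) sums over periodic images. The two ring kernels differ by $O(\ell e^{-\ell/2})$.

### 2.2 Single bump solutions

Let $W(x)=\int_0^xw(y)\,dy$. We assume that the field on the line has a stable bump.

**(B)** There is $h>0$, with $w(2h)<0$ and $\bar\alpha:=w(0)-w(2h)>0$, such that $U_0(x)=W(x+h)-W(x-h)$ lies above $\theta$ for $|x|<h$ and below $\theta$ for $|x|>h$.

In particular $W(2h)=\theta$ and $|U_0'(\pm h)|=\bar\alpha$. For Eq. (2.2), assumption (B) holds whenever $\theta<\mathcal A/e$. Indeed, $W(x)=\mathcal Axe^{-|x|}$, and we take the root $2h>1$ of $W(2h)=\theta$. Both inequalities for $U_0$ follow from $W(s)+W(s')>W(s+s')$ for $s,s'>0$.

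Two bumps at distance $s$ have interaction energy and repulsion speed

$$
V(s)=-\frac1{\bar\alpha}\int_{-h}^h\!\int_{-h}^hw(s+y-x)\,dy\,dx,\qquad f(s)=-\tfrac12V'(s).
$$

In the notation of Krishnan et al. (2017), $f=-J/\bar\alpha$. For Eq. (2.2) and $s>2h$,

$$
f(s)=\frac{2\sinh^2h}{1+(2h-1)e^{-2h}}\,(s-2h\coth h)\,e^{-s}. \tag{2.3}
$$

We store $N\ge2$ items $\phi_1<\dots<\phi_N$, extended by $\phi_{j+N}=\phi_j+\ell$, with all gaps $\phi_{j+1}-\phi_j\ge d$. The initial condition is

$$
u(x,0)=\sum_{j\in\mathbb Z}U_0(x-\phi_j). \tag{2.4}
$$

### 2.3 Hard rod packings

For $R\le\ell/N$, let $X(R)$ be the unique minimizer of $\sum_{j=1}^N(X_j-\phi_j)^2$ subject to

$$
X_{j+1}-X_j\ge R,\qquad X_{j+N}=X_j+\ell.
$$

This is a circular version of the isotonic regression of $\phi_j-jR$. By the Karush–Kuhn–Tucker conditions, an admissible $X$ is the minimizer exactly when there are $N$-periodic multipliers $\Lambda_j$ with

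$$
X_j=\phi_j+\Lambda_{j-1}-\Lambda_j,\qquad \Lambda_j\ge0,\qquad \Lambda_j=0\ \text{ if }X_{j+1}-X_j>R. \tag{2.5}
$$

A *cluster* is a maximal run of rods whose successive gaps equal $R$. We write $S_j(R)$ for the size of the cluster containing rod $j$. When $R=\ell/N$, the packing is the evenly spaced lattice with the same mean as $\phi_1,\dots,\phi_N$, and we set $S_j=N$.

The rod length appropriate to time $t$ will be

$$
R(t)=\min\Big\{\ell/N,\ \min\{s\ge d:\ 2tf(s)\le1\}\Big\}. \tag{2.6}
$$

## 3 Dynamics of multiple interacting bumps

We now show that the centroids of the bumps follow $X(R(t))$. Throughout this section

$$
d\ge d_*+12\ln N, \tag{3.1}
$$

where $d_*$ will be chosen large depending only on $w,\theta,h$. Constants denoted $K$ depend only on $w,\theta,h$, and constants denoted $C$ are absolute. Dividing $u,w,\theta$ by $\bar\alpha$ leaves $V$ and $f$ unchanged, so we assume $\bar\alpha=1$.

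### 3.1 Energy of a bump configuration

We describe $N$ disjoint active intervals $[a_j,b_j]$, extended periodically, by $z=(a_1,b_1,\dots,a_N,b_N)$. Norms and gradients are Euclidean in these coordinates. The centroids, half-widths and gaps are

$$
\Delta_j=\frac{a_j+b_j}2,\qquad h_j=\frac{b_j-a_j}2,\qquad g_j=\Delta_{j+1}-\Delta_j.
$$

The intervals generate the input $U_z(x)=\sum_{j\in\mathbb Z}\int_{a_j}^{b_j}w(x-y)\,dy$. Up to an additive constant, the usual Lyapunov functional of the field is

$$
E(z)=\sum_{j=1}^NG(h_j)+\sum_{j=1}^N\sum_{k=j+1}^\infty I(\Delta_k-\Delta_j;h_j,h_k),
$$

where

$$
G(p)=\int_{2h}^{2p}(\theta-W(s))\,ds,\qquad I(s;p,q)=-\int_{-p}^p\!\int_{-q}^qw(s+y-x)\,dy\,dx.
$$

Differentiation gives

$$
\partial_{a_j}E=U_z(a_j)-\theta,\qquad \partial_{b_j}E=\theta-U_z(b_j). \tag{3.2}
$$

The force on a centroid is a difference of the total forces $F_j$ transmitted across the two adjacent gaps:

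$$
-\tfrac12\partial_{\Delta_j}E=F_{j-1}-F_j,\qquad F_j=-\tfrac12\sum_{i\le j<k}\partial_sI(\Delta_k-\Delta_i;h_i,h_k). \tag{3.3}
$$

**Interaction estimates.** Let $\Phi$ vanish at $+\infty$ and satisfy $\Phi''=-w$. Then

$$
I=\Phi(s+p+q)-\Phi(s+p-q)-\Phi(s-p+q)+\Phi(s-p-q).
$$

By (W) and l'Hôpital's rule, the values of $\Phi$, $-\Phi'$ and $\Phi''$ at $s+x$ are all asymptotic to $e^{-x}|w(s)|$ as $s\to\infty$, uniformly for bounded $x$. Hence $I$, $-\partial_sI$ and $\partial_s^2I$ are all asymptotic to $4\sinh p\,\sinh q\,|w(s)|$, uniformly for $p,q$ near $h$. The other derivatives of $I$ of order at most two are $O(|w(s)|)$. In particular $V\sim2f\sim-2f'$. For $D$ large and $s\ge D-1$, we therefore have

$$
0<f\le V,\qquad -2\le V'/V\le-\tfrac12,\qquad -2\le f'/f\le-\tfrac12. \tag{3.4}
$$

Since $G(h)=G'(h)=0$ and $G''(h)=-4w(2h)>0$, there are $\kappa,\varepsilon>0$ with $G''\ge2\kappa$ on $[h-\varepsilon,h+\varepsilon]$. We work on the convex set

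$$
\Omega=\{z:\ |h_j-h|\le\varepsilon,\ g_j\ge D\text{ for all }j\},
$$

and write $m=\max_jV(g_j)$.

Take $\varepsilon$ small and then $D$ large, so that $I$, $-\partial_sI$ and $\partial_s^2I$ lie between $\frac34V$ and $\frac54V$ on $\Omega$. There are $n$ pairs $i\le j<k$ with $k-i=n$, and each has $V(\Delta_k-\Delta_i)\le e^{-(n-1)D/2}V(g_j)$. Nearest neighbors therefore dominate when $D$ is large, and on $\Omega$

$$
\begin{gathered}
\tfrac12\sum_{j=1}^NV(g_j)\le E-\sum_{j=1}^NG(h_j)\le2\sum_{j=1}^NV(g_j),\\
0<F_j\le\tfrac32f(g_j),\qquad |\partial_{h_j}E-G'(h_j)|\le Km.
\end{gathered}\tag{3.5}
$$

By Young's inequality, the second variation of each pair term is at least $\frac12V(\delta s)^2-KV[(\delta p)^2+(\delta q)^2]$. For $D$ large, $G''$ absorbs the negative parts. The second variation of the energy thus satisfies

$$
\delta^2E\ge\kappa\sum_{j=1}^N(\delta h_j)^2+\tfrac12\sum_{j=1}^NV(g_j)(\delta g_j)^2. \tag{3.6}
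$$

The set $\Omega$ is compact modulo translation, so by Eq. (3.6) the energy has a minimizer there that is unique up to translation. Cyclic relabeling preserves $E$, so all gaps of the minimizer equal $\ell/N$. By Eq. (3.5), the minimum $E_*$ satisfies

$$
\tfrac12NV(\ell/N)\le E_*\le2NV(\ell/N). \tag{3.7}
$$

We write $\mathcal E=E-E_*$ for the excess energy.

**A gradient inequality.** There is $E_0>0$, depending only on $w,\theta,h$, such that

$$
|\nabla E|\ge\frac{\sqrt{E\mathcal E}}{100N^{5/2}}\qquad\text{for }z\in\Omega\text{ with }E\le E_0. \tag{3.8}
$$

This is an inequality of Łojasiewicz type, and we use it in the spirit of Otto and Reznikoff (2007). Its constant does not depend on $\ell$ or on the gaps.

The inequality is clear if $|\nabla E|\ge E/2$, so suppose $|\nabla E|<E/2$. Strong convexity gives $G(h_j)\le G'(h_j)^2/(4\kappa)$, and Eq. (3.5) gives $m\le2E$. For $E_0$ small, it follows that $m\le\kappa$ and

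$$
\sum_jG(h_j)\le K(E^2+Nm^2)\le\tfrac12E+Nm.
$$

Equation (3.5) then yields $E\le6Nm$.

Let $z_*$ be the minimizer with the same first centroid as $z$. Put $\gamma=\ell/N-\min_jg_j$, let $\beta$ be the distance between the half-width vectors of $z$ and $z_*$, and let $\sigma=\max(\gamma,\beta)$. If $\sigma=0$, then $\mathcal E=0$ and there is nothing to prove.

The numbers $g_j-\ell/N$ are at least $-\gamma$ and sum to zero, so their partial sums are bounded by $N\gamma$ in absolute value. Hence

$$
|z-z_*|^2\le2N^3\gamma^2+2\beta^2\le4N^3\sigma^2.
$$

Apply Taylor's formula on the segment from $z$ to $z_*$, keeping only the smallest gap in the second sum of Eq. (3.6). This gives

$$
|\nabla E|\,|z-z_*|\ge\mathcal E+\frac{\kappa\beta^2}2+\frac{m\gamma^2}2\int_0^1(1-\tau)e^{-2\tau\gamma}d\tau\ge\mathcal E+\frac{m\sigma^2}{4(1+\sigma)}.
$$

The last step uses $x-1+e^{-x}\ge x^2/(2+x)$ at $x=2\gamma$. Therefore

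$$
2N^{3/2}|\nabla E|\ge\frac{\mathcal E}\sigma+\frac{m\sigma}{4(1+\sigma)}.
$$

The right side is at least $m/8$ if $\sigma\ge1$, and at least $\sqrt{m\mathcal E/2}$ if $\sigma\le1$. Since $m\ge E/(6N)$, both bounds are at least $\sqrt{E\mathcal E}/(48N)$. This proves Eq. (3.8).

### 3.2 Interface equations

Equip the periodic $C^1$ functions with the norm $\|u\|=\max(|u|+|u_x|)$. Let $\mathcal O$ be the open set of those $u$ for which $|u-\theta|+|u_x|$ never vanishes. On $\mathcal O$, the threshold crossings are locally constant in number and locally Lipschitz in $u$. By (W), the right side of Eq. (2.1) is then a locally Lipschitz map from $\mathcal O$ into $C^1$. Each initial condition in $\mathcal O$ thus has a unique maximal solution in $\mathcal O$, and its crossings are $C^1$ in time.

By (B), $|U_0-\theta|+|U_0'|\ge2c_0$ on $\mathbb R$ for some $c_0>0$. We may assume that $\varepsilon$ and $D$ were chosen so that

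$$
|U_z-\theta|+|U_z'|\ge c_0\qquad\text{for all }z\in\Omega. \tag{3.9}
$$

Indeed, at points whose nearest centroid is $\Delta_j$, the function $U_z$ is $C^1$-close to $U_0(\cdot-\Delta_j)$.

Our small parameter is $\eta=N^6V(d)$. Equations (3.1) and (3.4) give $\eta\le V(d_*)$.

In the initial condition (2.4), the other bumps perturb a given bump by $O(V(d))$ in $C^1$ near its edges, and by a uniformly small amount at the remaining points nearest to it. For $d_*$ large there are therefore exactly $2N$ crossings per period, each within $KV(d)$ of a point $\phi_j\pm h$.

Let $z(t)$ be the vector of crossings at time $t$, and let $v=u-U_{z(t)}=-\partial_tu$. Initially,

$$
E(0)\le KNV(d)^2+2NV(d-\tfrac14)\le4NV(d),\qquad \|v(0)\|\le KV(d). \tag{3.10}
$$

Differentiating $u(z_i(t),t)=\theta$ and using Eq. (3.2), we obtain

$$
\alpha_i(t)\,\dot z_i=-\partial_iE(z),\qquad \alpha_i(t)=|u_x(z_i(t),t)|. \tag{3.11}
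$$

These are the exact interface equations with dynamic gradients (Coombes et al. 2012; Krishnan et al. 2017), written as a gradient flow.

**Persistence of the bumps.** Consider the maximal time interval on which $z\in\Omega$, $\|v\|\le c_0/2$ and all $\alpha_i\in[\frac12,2]$. On it,

$$
-\dot E=\sum_i\alpha_i\dot z_i^2=\sum_i\frac{(\partial_iE)^2}{\alpha_i}\ge\tfrac12\max\big(|\dot z|^2,|\nabla E|^2\big). \tag{3.12}
$$

Hence $E\le4\eta$ and $\int|\dot z|^2dt\le8\eta$.

Next, $\partial_tv=-v-\partial_tU_z$. The map $z\mapsto U_z$ is $K$-Lipschitz from $\Omega$ into $C^1$, since the edges are separated and $w,w'$ decay exponentially. Variation of constants, applied pointwise to $v$ and $v_x$, gives

$$
\|v(t)\|\le e^{-t}\|v(0)\|+K\int_0^te^{-(t-s)}|\dot z(s)|\,ds.
$$

It follows that

$$
\sup_t\|v\|^2+\int\|v\|^2dt\le K\eta. \tag{3.13}
$$

Equation (3.5) also gives $\kappa(h_j-h)^2\le E$ and $V(g_j)\le2E$. At an edge of bump $j$ we have $|U_z'|=w(0)-w(2h_j)+O(m)$, so

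$$
|\alpha_i-1|\le K\big(\sqrt E+\|v\|\big). \tag{3.14}
$$

For $d_*$ large, these bounds strictly improve all the conditions defining the time interval, and $E\le E_0$. By Eq. (3.9), $u$ stays away from the boundary of $\mathcal O$, while $\|\partial_tu\|$ stays bounded. The solution therefore exists, keeps its $N$ bumps, and satisfies these bounds for all $t\ge0$.

**Energy decay.** Equations (3.8) and (3.12) imply

$$
\dot{\mathcal E}\le-\frac{\mathcal E^2}{CN^5},\qquad \sqrt E\,|\dot z|\le-CN^{5/2}\frac{\dot{\mathcal E}}{\sqrt{\mathcal E}}
$$

as long as $\mathcal E>0$. If $\mathcal E$ reaches zero, the edges stop moving. Integrating, we find

$$
\mathcal E(t)\le\frac{CN^5}t,\qquad \int_t^\infty\sqrt E\,|\dot z|\,ds\le CN^{5/2}\sqrt{\mathcal E(t)}. \tag{3.15}
$$

At $t=0$ the last bound is at most $C\sqrt\eta$, by Eq. (3.10). Combining this with Eqs. (3.13) and (3.14) and the Cauchy–Schwarz inequality gives

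$$
\int_0^\infty|\alpha_i-1|\,|\dot z_i|\,dt\le K\sqrt\eta. \tag{3.16}
$$

Thus the variation of the gradients has a small effect on the edges even over an infinite delay.

### 3.3 Comparison with hard rods

Define the impulses across the gaps, and the positions they produce, by

$$
\lambda_j(t)=\int_0^tF_j\,ds,\qquad y_j=\phi_j+\lambda_{j-1}-\lambda_j.
$$

Write Eq. (3.11) as $\dot z_i=-\partial_iE+(1-\alpha_i)\dot z_i$. Average over the two edges of a bump and use Eqs. (3.3) and (3.16). For $d_*$ large, this shows that $|\Delta_j-y_j|\le\frac1{16}$ at all times. Since $\frac32e^{1/4}<2$, Eqs. (3.4) and (3.5) then give

$$
0\le\dot\lambda_j\le2f(y_{j+1}-y_j). \tag{3.17}
$$

The impulses will play the role of the multipliers in Eq. (2.5). Fix $t$, and abbreviate $R=R(t)$ and $X=X(R)$.

**No gap is much shorter than $R$.** If $R=d$, then $E(t)\le4NV(R)$ by Eq. (3.10). If $R>d$, then Eq. (2.6) gives $1/t\le2f(R)\le2V(R)$, and Eqs. (3.7) and (3.15) give $E(t)\le CN^5V(R)$. In both cases $V(g_j)\le CN^5V(R)$. By Eq. (3.4),

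$$
y_{j+1}(t)-y_j(t)\ge R-\delta,\qquad \delta=C\ln N. \tag{3.18}
$$

**Little impulse passes between clusters.** Suppose $R<\ell/N$, so that $2tf(R)\le1$. For $0\le s\le t$, put $\mu_j(s)=\lambda_j(s)-\Lambda_j$. Then $y_j-X_j=\mu_{j-1}-\mu_j$. At an index where $\mu_j(s)$ is largest,

$$
y_{j+1}-y_j=X_{j+1}-X_j+2\mu_j-\mu_{j-1}-\mu_{j+1}\ge R.
$$

By Eq. (3.17), $\max_j\mu_j$ therefore grows at rate at most $2f(R)$. It is initially nonpositive, so $\mu_j(t)\le1$ for all $j$. In a gap between two clusters we also have $\mu_j=\lambda_j\ge0$.

Now consider a cluster of $k$ rods at time $t$. The bounds on $\mu$ give $y_j-X_j\ge-1$ at its first rod and $y_j-X_j\le1$ at its last. By Eq. (3.18), $y_j-X_j$ decreases by at most $\delta$ from one rod of the cluster to the next. Consequently

$$
|y_j-X_j|\le1+(k-1)\delta
$$

throughout the cluster.

**The full ring.** If $R=\ell/N$, the sequence $y_j-X_j$ is $N$-periodic with mean zero, and again decreases by at most $\delta$ per step. Hence $|y_j-X_j|\le(N-1)\delta$.

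A better bound holds at late times. Since $E\ge E_*\ge f(\ell/N)$, Eq. (3.15) shows that $z(t)$ converges, with

$$
|z(t)-z(\infty)|\le\frac{CN^5}{\sqrt{tf(\ell/N)}}.
$$

The limit minimizes $E$, so it is evenly spaced. Its mean centroid is within $\frac1{16}$ of the mean of the items, because the mean of the $y_j$ is conserved. We have proved the following.

**Theorem 1.** *Assume (W) and (B). There is a constant $d_*$, depending only on $w,\theta,h$, and an absolute constant $C$ with the following property. If $N\ge2$ items have all gaps at least $d\ge d_*+12\ln N$, then the solution of Eqs. (2.1) and (2.4) exists and has exactly $N$ bumps for all time. For every $j$ and every $t>0$, its centroids satisfy*

$$
\big|\Delta_j(t)-X_j(R(t))\big|\le2+C\,\big[S_j(R(t))-1\big]\ln N, \tag{3.19}
$$

$$
\big|\Delta_j(t)-X_j(\ell/N)\big|\le1+\frac{CN^5}{\sqrt{tf(\ell/N)}}. \tag{3.20}
$$

For fixed $N$, the error in Eq. (3.19) is bounded independently of the delay, the ring length and the items. The displacements themselves can be arbitrarily large.

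## 4 Performance

### 4.1 Distribution of errors

We draw $N$ labeled items independently and uniformly on the ring, conditioned on all gaps being at least $d$, where $0\le d<\ell/N$. Item 1 is probed. Fix $d<R\le\ell/N$. Let $Y$ be the displacement of the probed item in the packing $X(R)$, and let $S$ be the size of its cluster. Put

$$
r=R-d,\qquad \rho=\frac r{\ell-Nd}\le\frac1N.
$$

List the gaps starting from the probed item and subtract $d$ from each. The resulting vector is uniform on the simplex with sum $\ell-Nd$. Since $(Y,S)$ depends only on the differences between the gaps and $R$, it suffices to treat $d=0$, with rods of length $r$. We first assume $Nr<\ell$.

**Shape of a cluster.** Given points $\psi_1<\dots<\psi_k$ on the line with mean $\bar\psi$, place touching rods at

$$
X_j=\bar\psi+\Big(j-\frac{k+1}2\Big)r.
$$

Call the set *tight* if $\sum_{j\le i}(\psi_j-X_j)>0$ for $1\le i<k$. Its *shadow* is the interval of length $kr$ centered at $\bar\psi$. A tight set lies inside its shadow, because $\psi_1\ge X_1$ and $\psi_k\le X_k$.

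These partial sums are the multipliers of Eq. (2.5). So, outside finitely many hyperplanes, the clusters of a packing are tight sets with disjoint shadows. Conversely, a partition of the items into tight sets with disjoint shadows satisfies Eq. (2.5), and must be the partition into clusters.

We measure the tight sets by a cycle lemma (compare Spitzer 1956). Take $k$ labeled points on a circle of circumference $kr$. There are $k$ ways to cut the circle between neighbors and unroll it. All of them determine the same lattice of rod positions, and the partial sums of $\psi_j-X_j$ extend to a $k$-periodic sequence. A cut gives a tight set exactly when this sequence has its strict minimum at the cut. For almost every configuration, exactly one cut does so.

Now index the points of a tight set by their labels, with $\psi_1$ the probed item, and put $t_i=(\psi_i-\psi_1)/(kr)\in(-1,1)$. The cycle lemma says that

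$$
(t_2,\dots,t_k)\mapsto(\{t_2\},\dots,\{t_k\})
$$

maps the tight sets bijectively onto the unit cube, up to null sets. Here $\{t\}$ is the fractional part, and the map preserves volume. With $\psi_1$ fixed, the tight sets therefore have volume $(kr)^{k-1}$. For a uniformly chosen tight set, the $\{t_i\}$ are independent and uniform.

The rank of the probed item is $\frac{k+1}2-\frac12\sum_{i\ge2}\operatorname{sgn}t_i$. Its displacement is thus

$$
Y=r\sum_{i=2}^k\Big(t_i-\tfrac12\operatorname{sgn}t_i\Big)=r\sum_{i=2}^k\Big(\{t_i\}-\tfrac12\Big). \tag{4.1}
$$

**Size of a cluster.** Fix the position of the probed item and the labels of its $k-1$ companions. These $k$ items form a cluster when two conditions hold. First, they unroll to a tight set. Such an unrolling is unique, by uniqueness of the packing of these items alone. Second, the other $N-k$ items split into tight sets with disjoint shadows in the complementary arc, which has length $\ell'=\ell-kr$.

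For the second condition we use Pollak's rotation argument (see Riordan 1969). Join the ends of the arc to make a circle. The condition says that the joint is not covered by the packing of $N-k$ rods on this circle. By rotation invariance, the configurations satisfying it have volume

$$
(\ell')^{N-k}\Big(1-\frac{(N-k)r}{\ell'}\Big)=(\ell-kr)^{N-k-1}(\ell-Nr).
$$

This volume does not depend on the shape of the probed cluster. Given $S=k$, that shape is therefore uniform among tight sets. Multiplying the two volumes and summing over the labels gives

$$
\mathbb P(S=k)=\binom{N-1}{k-1}(k\rho)^{k-1}(1-k\rho)^{N-k-1}(1-N\rho), \tag{4.2}
$$

which is read as $(N\rho)^{N-1}$ for $k=N$.

When $Nr=\ell$, we have $S=N$, in agreement with Eq. (4.2). Lift the other items to the interval of length $\ell$ to the right of the probed item, and equate the means of rods and items. This gives the last expression in Eq. (4.1) directly.

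**Moments.** Put $n=N-1$ and $i=k-1$, and write $1-N\rho=(1-k\rho)-(n-i)\rho$. For $i\le j\le n$, the coefficient of $\rho^j$ in Eq. (4.2) is then

$$
(j+1)\binom nj\binom ji(-1)^{j-i}k^{j-1}.
$$

After multiplication by $k$ or $k^2$, the sum over $i$ is a $j$th forward difference at $k=1$. This difference equals $j!$ for $k^j$ and $j!\binom{j+2}2$ for $k^{j+1}$. With $(n)_j=n(n-1)\cdots(n-j+1)$, we obtain

$$
\mathbb ES=\sum_{j=0}^n(j+1)(n)_j\rho^j,\qquad \mathbb ES^2=\sum_{j=0}^n(j+1)\binom{j+2}2(n)_j\rho^j. \tag{4.3}
$$

The first sum is Knuth's function $Q_1(1/\rho,n)$, which governs unsuccessful searches in a hash table (Knuth 1998, Sect. 6.4). Since a uniform variable on an interval of length one has variance $\frac1{12}$, we have proved the following.

**Theorem 2.** *Let $N$ items be independent and uniform on the ring, conditioned on gaps at least $d\ge0$, and let $d<R\le\ell/N$. In the packing $X(R)$, the cluster size $S$ of the probed item has the law (4.2). Its displacement satisfies*

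$$
Y\overset{\rm law}=r\,(\xi_1+\dots+\xi_{S-1}), \tag{4.4}
$$

*where the $\xi_i$ are uniform on $[-\frac12,\frac12]$ and independent of each other and of $S$. In particular,*

$$
\mathbb EY^2=\frac{r^2}{12}\sum_{j=1}^{N-1}(j+1)(N-1)_j\,\rho^j. \tag{4.5}
$$

### 4.2 Network capacity

We return to the neural field. Let $\Xi$ be the displacement of the probed bump's centroid from its item after a delay $T$, so that $\mathrm{MSE}=\mathbb E\Xi^2$. Under Eq. (3.1), Theorem 1 with $R=R(T)$ gives

$$
\big(\mathbb E(\Xi-Y)^2\big)^{1/2}\le2+C\ln N\,(\mathbb ES^2)^{1/2}. \tag{4.6}
$$

Fix $w,\theta,h$, let $T\to\infty$, and allow $N$, $\ell$ and $d$ to depend on $T$ subject to

$$
d\ge d_*+12\ln N,\qquad d=o(\ln T),\qquad \frac{N\ln T}\ell\to\nu\in(0,\infty). \tag{4.7}
$$

In particular $N=T^{o(1)}$. Since $f'/f\to-1$, we have $\ln f(s)\sim-s$. Equation (2.6) then gives

$$
r/\ln T\to\min(1,1/\nu),\qquad N\rho\to\min(\nu,1).
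$$

If $N$ is fixed or $\nu<1$, then $\mathbb ES^2$ stays bounded by Eq. (4.3). The right side of Eq. (4.6) is then $o(\ln T)$, so $\Xi/\ln T$ and $Y/\ln T$ have the same limiting law and second moment. These limits are read from Eqs. (4.2), (4.4) and (4.5). When $N\to\infty$, the bound on $\mathbb ES$ gives tightness, and dominated convergence applies to Eq. (4.5).

If $\nu>1$, then $R(T)=\ell/N$ for large $T$, and $Tf(\ell/N)=T^{1-1/\nu+o(1)}$. The last term in Eq. (3.20) therefore tends to zero, and Theorem 2 applies with $S=N$. Together these cases give the following.

**Theorem 3.** *Assume (W) and (B). Consider the noise-free field (2.1), (2.4) with uniform items conditioned on gaps at least $d$, in the limit (4.7).*

1. *If $N$ is fixed and $\nu\le1$, then $\Xi/\ln T$ converges in law to $\xi_1+\dots+\xi_{S-1}$, where $S$ has the law (4.2) with $\rho=\nu/N$. Moreover,*
$$
\frac{\mathrm{MSE}}{\ln^2T}\to\frac1{12}\sum_{j=1}^{N-1}(j+1)(N-1)_j\Big(\frac\nu N\Big)^j.
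$$

2. *If $N\to\infty$ and $\nu<1$, the same convergence holds with*
$$
\mathbb P(S=k)=(1-\nu)\frac{(k\nu)^{k-1}e^{-k\nu}}{(k-1)!},\qquad \frac{\mathrm{MSE}}{\ln^2T}\to\frac1{12}\left[\frac1{(1-\nu)^2}-1\right].
$$

3. *If $\nu>1$, then for large $T$ every centroid is within distance $2$ of its site in the evenly spaced lattice $X(\ell/N)$, and*
$$
\mathrm{MSE}\sim\frac{(N-1)\ln^2T}{12\nu^2}.
$$

The MSE limits are unchanged if error is measured by distance on the ring, because that distance is 1-Lipschitz and $|Y|<\ell/2$.

With errors measured on the ring, part 1 also holds for the unconditioned uniform items used by Krishnan et al. (2017). For $d=d_*+12\ln N$, some pair is closer than $d$ with probability at most $N^2d/\ell\to0$. On those trials the error is at most $\ell/2=O(\ln T)$, whatever rule is used to read out merged or extinguished bumps.

The error law takes a simple form near capacity. As $\nu\uparrow1$ in part 2, Stirling's formula gives

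$$
\mathbb P(S=k)\sim\frac{1-\nu}{\sqrt{2\pi k}}\,e^{-k(1-\nu)^2/2}
$$

for $k$ of order $(1-\nu)^{-2}$. Thus $(1-\nu)^2S$ converges in law to the square of a standard normal variable. By the central limit theorem, the standardized error converges to the product of two independent standard normal variables. This law has exponential tails and kurtosis 9.

## 5 Discussion

We have derived the long-delay distribution of recall errors caused by repulsion in a noise-free neural field. The first term of Eq. (4.5) is $(N-1)r^3/[6(\ell-Nd)]$. It comes from isolated pairs and is linear in set size, consistent with the trend that Krishnan et al. (2017) fitted. The later terms are all positive and account for chains of bumps pushing one another. In the limit (4.7) with many items, these chains make the scaled error diverge as $N$ approaches $\ell/\ln T$.

The network therefore has a capacity that depends on the delay and cannot be found by counting surviving bumps. Above it, every bump is still present, but their positions are determined up to a bounded error by a single phase. Wei et al. (2012) observed a passage from resource-like to slot-like behavior in a spiking network, caused by the merging and fading of bumps. Here repulsion alone produces one.

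Equation (4.4) also gives a deterministic source of variable precision. In the rod packing, an item in a cluster of size $k$ has error variance $(k-1)r^2/12$, and $k$ varies with the stimulus array. The scaled limiting laws are the same for every weight function satisfying (W) and (B), because connectivity enters the packing only through the rod length.

For the weight function (2.2), the large root of $2Tf(R)=1$ satisfies

$$
R=\ln T+\ln\ln T+\ln\frac{4\sinh^2h}{1+(2h-1)e^{-2h}}+o(1).
$$

Strong synapses thus act like a delay lengthened by a factor of about $e^{2h}=2h\mathcal A/\theta$. For $\mathcal A=5$, $\theta=0.25$, $T=500$ and $\ell=360$, values used by Krishnan et al. (2017), Eq. (2.3) gives $R\approx12.75$. The rods then fill the ring at about 28 items, fewer than half the number of bumps it sustains in their simulations. This figure is only indicative, since our error bounds are not small at these parameter values.

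Two features of the original model remain outside our results. We have not treated noise, which is needed to determine the optimal synaptic strength. We have also excluded merging by a separation condition, which we can drop only when the number of items is fixed. A further question concerns item counts that grow like a power of $T$. The correction of order $\ln N$ in Eq. (3.18) is then comparable to the rod length, and the law above capacity may change.
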